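# The Largest Possible Sample Complexity Gain from Invariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed group and a sample size tending to infinity, the gain from encoding invariances in regression is known. We determine the largest gain that *any* group can provide on high-dimensional data. Let a compact group act isometrically on a sphere, with a quotient of dimension $d$. We prove that, for $k$ above an absolute constant and below a fixed power of $d$, the invariant polynomials of degree at most $k$ span a space of dimension at least $p(\lfloor k/2\rfloor)$, where $p$ is the partition function. Signed permutations of the coordinates attain this bound. Consequently, until the sample size $n$ is exponential in a power of $d$, the minimax risk over the invariant Sobolev ball of order $s$ is at least $(1-o(1))(\pi^2/(3\log^2 n))^s$ for every group. This is sharp, including the constant, when the learner may choose the sampling distribution. In particular, a family of symmetries gives a dimension-free polynomial rate exactly when its quotient dimensions are bounded. The proof uses the classification of finite simple groups.

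## 1 Introduction

Models for sets, graphs, images and point clouds are built to be invariant under large groups. A common motivation is that enough symmetry should overcome the curse of dimensionality.

Tahmasebi and Jegelka [22] asked how much can be gained in this way. For a compact Lie group $G$ acting on a compact manifold $\mathcal M$, they obtained the rate
$$\big(\sigma^2\operatorname{vol}(\mathcal M/G)/n\big)^{s/(s+d/2)},\qquad d=\dim(\mathcal M/G).$$
This describes one group as $n\to\infty$. It places no limit on what symmetry can achieve at a given sample size, because the volume can be arbitrarily small, even on a fixed sphere with $d$ fixed. The groups used in practice have orders like $D!$ in dimension $D$, far above any available sample size. So the extremal form of their question remains: *among all groups that leave $d$ degrees of freedom, which makes learning easiest, and how easy does it become?*

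We answer this question for isometric actions on spheres, that is, for all compact linear symmetries of Euclidean data.

**Main results.** The best group is the group of signed permutations of the coordinates. In a range of degrees $k$ that grows polynomially with $d$, no closed subgroup of any orthogonal group has fewer invariant eigenfunctions of degree at most $k$. The minimum is exactly $p(\lfloor k/2\rfloor)$. The comparison includes finite and continuous groups, reducible and irreducible actions, and arbitrarily large ambient dimensions.

It follows that the best Sobolev risk over all groups is $(1+o(1))(\pi^2/(3\log^2 n))^s$. Equivalently, when $d$ exceeds a fixed power of $1/\varepsilon$, reaching risk $\varepsilon$ requires
$$\exp\Big(\big(\pi/\sqrt3-o(1)\big)\,\varepsilon^{-1/(2s)}\Big)$$
samples, whichever symmetry is encoded.

Weyl's law gives no information here, since the degree is much smaller than the dimension. We instead construct invariants from the structure of the group.

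Our contributions are the following.

- We find the exact minimum of the invariant dimension count over all compact linear groups with a given large quotient dimension.
- We deduce the optimal risk over all groups, and a gap theorem: a family of symmetries has either a polynomial rate or no rate better than $(\log n)^{-2s}$.
- We show that a polylogarithmic barrier persists for bounded and for Lipschitz targets.

## 2 Related Work

The closest statistical work is [22], which extends results of Bietti, Venturi and Bruna [4] for finite groups on spheres. Mei, Misiakiewicz and Montanari [17] study high-dimensional regimes for groups satisfying a degeneracy assumption. Díaz et al. [7] compute ranks of invariant polynomial kernels for specific families of groups, where partition numbers appear for permutations. Tahmasebi and Weber [23] study dimension-free scaling laws for size generalization. Computation and symmetry discovery are treated in [20]. To our knowledge, no earlier work gives a sharp lower bound valid for all groups.

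For permutation groups on a countable set, Macpherson [16] discovered a gap in the growth of the number of orbits on $k$-element subsets. Braunfeld [5, Corollary 5.6] sharpened it: the growth is polynomially bounded or at least that of the partition function. Our counting theorem is an analogue for compact *linear* groups, in finite dimension. Its proof does not use these results.

Uniform results on subgroups of orthogonal groups have mostly concerned the diameter of the quotient or the first few invariants. They include the diameter bounds of Green [10] and of Gorodski, Lange, Lytchak and Mendes [9], and a recent bound on the first invariant eigenvalue [25]. See also Bannai's work on orbits that are spherical designs [3], and Guralnick and Tiep [11] on small tensor powers. We need the growth of the whole counting function. Our reduction to primitive groups and minimal normal subgroups follows the pattern of Aschbacher [1] and of [9].

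The statistical arguments borrow optimal importance sampling from Cohen and Migliorati [6], a noise sensitivity argument from Kane [13], and an information inequality from Xu and Raginsky [24].

## 3 Preliminaries and Problem Statement

Let $V=\mathbb R^D$ with $D\ge2$. Let $\mathcal M\subset V$ be the sphere of radius $\sqrt{D-1}$, so that a typical coordinate has order one, and let $\mu$ be its uniform probability measure. Spherical harmonics of degree $k$ have Laplace–Beltrami eigenvalue
$$\lambda_k=k\Big(1+\frac{k-1}{D-1}\Big).$$

For a closed subgroup $G\le O(D)$, write $d(G)=\dim(\mathcal M/G)$. Let $\mathcal P_k(G)$ be the space of restrictions to $\mathcal M$ of invariant polynomials of degree at most $k$, and put $N_k(G)=\dim\mathcal P_k(G)$. This is the quantity $N(\lambda_k;G)$ of [22]. We write $B_D$ for the group of signed permutation matrices, and $p(j)$ for the number of partitions of $j$.

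For $s>0$, the invariant Sobolev ball $\mathcal F^s_G$ consists of the invariant functions with
$$\sum_k\max(1,\lambda_k)^s\|f_k\|_{L^2(\mu)}^2\le1,$$
where $f_k$ is the harmonic component of degree $k$.

We observe $y_i=f(x_i)+\epsilon_i$ for $i\le n$. The $x_i$ are i.i.d. from a distribution $\nu\ll\mu$, and the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables. Define
$$\mathcal R_n(\mathcal F,\nu)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2_{L^2(\mu)},\qquad \mathcal R_n(G)=\inf_\nu\mathcal R_n(\mathcal F^s_G,\nu).$$
The estimator knows $G$. A lower bound on $\mathcal R_n(G)$ applies in particular to uniform sampling, the setting of [22]. The parameters $s,\sigma>0$ are fixed throughout.

## 4 Main Results

In the statements below, $A$ and $k_0$ are absolute constants. The values produced by the proof are very large, and we have not optimized them.

**Theorem 4.1 (The largest possible gain).** *As $n\to\infty$, uniformly over $d\ge(\log n)^{2A}$,*
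$$\inf_{D}\ \inf_{\substack{G\le O(D)\\ d(G)=d}}\mathcal R_n(G)=(1+o(1))\Big(\frac{\pi^2}{3\log^2n}\Big)^{s}.$$
*The group $B_{d+1}$ attains this asymptotic value.*

The right side depends neither on the order of the group nor on the volume of the quotient. The theorem also identifies the symmetries that remove the curse of dimensionality.

**Corollary 4.2 (A gap between rates).** *Let $\mathcal G$ be any family of closed orthogonal groups, in arbitrary dimensions.*

- *If $d(G)\le d_0$ for all $G\in\mathcal G$, then $\sup_{G\in\mathcal G}\mathcal R_n(G)=O(n^{-s/(s+d_0)})$.*
- *If $d(G)$ is unbounded on $\mathcal G$, then $\sup_{G\in\mathcal G}\mathcal R_n(G)\ge(1-o(1))(\pi^2/(3\log^2n))^s$.*

Functions in $\mathcal F^s_G$ can be very large on small sets, but the barrier does not depend on this. Let $\mathcal F_G^{s,\infty}$ consist of the $f\in\mathcal F^s_G$ with $|f|\le1$. Let $\mathcal F_G^{\rm Lip}$ consist of the invariant $1$-Lipschitz functions with $|f|\le1$.

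**Theorem 4.3 (Bounded and Lipschitz targets).** *If $n\ge n_0(s,\sigma)$ and $d(G)\ge(\log n)^{2A}$, then for every $\nu$,*
$$\mathcal R_n(\mathcal F^{s,\infty}_G,\nu)\ge c_s(\log n)^{-4s},\qquad \mathcal R_n(\mathcal F^{\rm Lip}_G,\nu)\ge c(\log n)^{-4}.$$
*For $G=B_D$ and $\nu=\mu$, these risks are $O((\log n)^{-2s})$ and $O((\log n)^{-2})$, respectively.*

For these two classes, we do not determine the exact power of the logarithm.

### 4.1 Proof Idea and Dimension Counting Bounds

With $n$ samples, one can learn the invariant harmonics up to roughly the degree $k$ at which $N_k(G)$ reaches $n$. The remaining risk is about $k^{-s}$. The results above therefore follow from a sharp lower bound on $N_k(G)$, which is our main theorem.

**Theorem 4.4 (Universal dimension counting theorem).** *If $k\ge k_0$ and $G\le O(D)$ is closed with $d(G)\ge k^A$, then*
$$N_k(G)\ \ge\ p(\lfloor k/2\rfloor).$$
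*Equality holds for $G=B_D$.*

We prove a more structural statement. Let $I_k(G)$ be the dimension of the space of invariant polynomials on $V$ of degree at most $k$. An **$m$-ladder** is a list of algebraically independent homogeneous invariants of degrees $2,4,\dots,2m$. Call $G$ **$k$-rich** if it has a $k$-ladder or if $I_k(G)\ge e^{2\sqrt k}$.

**Theorem 4.5 (Dichotomy).** *If $k\ge k_0$ and $d(G)\ge k^A$, then $G$ is $k$-rich.*

A ladder reproduces the low-degree invariant ring of $B_D$. The second alternative gives more invariants than $B_D$ has, because $p(\lfloor k/2\rfloor)\le e^{\pi\sqrt{k/3}}$ and $\pi/\sqrt3<2$.

### 4.2 Proof Idea of the Dimension Counting Theorem

If $G$ permutes many orthogonal blocks, the power sums of the squared block norms form a ladder. If it preserves a large tensor decomposition, symmetric functions of singular values form one. This leaves groups normalizing a subgroup $L$ that acts almost irreducibly and is either simple modulo its center or a finite Heisenberg group.

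When $L$ is small, we count invariants by interpolation. If there were few invariants, their values on a few orbits would determine them. A nonzero polynomial vanishing on those orbits would then exist, and the group average of its square would give a contradiction.

For Heisenberg groups and groups of Lie type of large rank, the orbits are too large for this argument. We use vectors whose orbits, seen through a small subgroup, fall into a few tight clusters. It then suffices to vanish at one point of each cluster.

For alternating and compact classical groups, small representations have explicit ladders. Large representations map quadratically onto an open subset of a sum of many small ones. Only a few copies of the natural representation of a classical group escape these arguments, and they contribute little to $d(G)$.

### 4.3 Application to Finite-Dimensional Kernels

The rank on $\mathcal M$ of the group-averaged polynomial kernel $\int_G(1+\langle gx,x'\rangle)^k\,dg$ is $N_k(G)$. For this kernel the extremal problem has an exact answer under uniform sampling.

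**Corollary 4.6.** *Let $k\ge k_0$ and $d\ge k^A$. Among groups with $d(G)=d$, the least number of noiseless uniform samples that almost surely determine every $f\in\mathcal P_k(G)$ is exactly $p(\lfloor k/2\rfloor)$.*

## 5 Examples and Applications

### 5.1 Sets

For the coordinate permutations $S_D$, there are $p(k)$ linearly independent homogeneous invariants of each degree $k\le D$. The proof of Theorem 4.1 then gives risk $(1+o(1))(2\pi^2/(3\log^2n))^s$. In this range of $n$, no symmetry with the same quotient dimension improves on ordinary permutation invariance by more than a factor $2^s+o(1)$ in risk.

### 5.2 Spectral Data, Graphs and Point Clouds

The group $O(m)\times O(m)$ acts on $m\times m$ matrices, with invariants generated by $\operatorname{tr}(XX^\top)^j$ for $j\le m$. It is also extremal in Theorem 4.4.

Weighted directed graphs on $m$ vertices, modulo relabeling, have $d=m^2-1$. Clouds of $m\ge2$ points in $\mathbb R^3$, modulo rotations and permutations, have $d=3m-4$. Our lower bounds apply to these groups and to every enlargement of them that keeps $d$ large.

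### 5.3 The Need for the Hypotheses

The degree must exceed a constant. The real Clifford groups are finite and exist in arbitrarily large dimension, yet they have no nonconstant invariant on the sphere of degree below $8$ [18]. For them $N_6=1<p(3)$.

The quotient dimension must grow with $k$. Let $C_M\wr S_m$ act on $(\mathbb R^2)^m$, where $C_M$ is the rotation group of order $M>k$. Its invariants of degree at most $k$ are the symmetric polynomials in the $m$ squared block norms. Here $d=2m-1$, and the bound fails for $k\ge d+3$. Letting $M\to\infty$ also sends the quotient volume to zero without changing $N_k$.

Finally, there is no analogue for arbitrary manifolds. On a flat torus, a sufficiently fine finite group of translations removes all nonconstant eigenfunctions below any given frequency.

## 6 Conclusion

Signed permutations are an optimal linear symmetry for learning in high dimension, and even they give only a logarithmic rate. Dimension-free polynomial rates require a bounded quotient dimension. Two natural questions remain: whether Theorem 4.4 holds under the linear condition $d\ge Ck$, and what the exact logarithmic exponents in Theorem 4.3 are.

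## Appendix A. Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. Dimensions are real unless stated otherwise, and the *degree* of a complex representation is its complex dimension.

### A.1 Matrix Algebras

A *$\ast$-algebra* is a unital real subalgebra of $\operatorname{End}V$ that is closed under transposition. If it is simple, then $V$ is isometric to $\mathbb F^{u\times u'}$ with $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, and the algebra is $M_u(\mathbb F)$ acting on the left. We call $u$ its *size* and $u'$ its *multiplicity*. The commutant $\mathcal A'$ of such an algebra $\mathcal A$ has size $u'$, and
$$\dim\mathcal A\cdot\dim\mathcal A'=D^2.\tag{1}$$
By the Skolem–Noether theorem, a $\ast$-automorphism of $\mathcal A$ that fixes its center is conjugation by an element of $\mathcal A\cap O(V)$.

Call $G$ *primitive* if it permutes no decomposition of $V$ into two or more nonzero orthogonal subspaces. A primitive group is irreducible. Every $\ast$-algebra stable under conjugation by a primitive group is simple, since the group permutes its minimal central projections.

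### A.2 Finite Simple Groups

We use the classification: apart from finitely many exceptions, a nonabelian finite simple group is alternating or of Lie type. We also use the following facts [14, Chapters 2 and 5], [15].

**(F1)** If $L$ is quasisimple of Lie type, of rank $\ell$ over $\mathbb F_q$, then $|L|$ and $|\operatorname{Aut}L|$ are at most $q^{C\ell^2}$, and $|Z(L)|\le q^C$. Every nontrivial complex irreducible representation of $L$ has degree at least $q^{c\ell}$.

**(F2)** For large $\ell$, we have $L/Z(L)=\Omega/Z(\Omega)$, where $\Omega$ is the derived subgroup of a classical group $\Gamma$ and has index at most $q^C$ in it. Here $\Gamma$ acts on an $\mathbb F_q$-space of dimension comparable to $\ell$. It is the general linear group, or the isometry group of a nondegenerate alternating, Hermitian or quadratic form. All automorphisms of $\Omega/Z(\Omega)$ come from semilinear similarities and, in the linear case, the inverse transpose.

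### A.3 Small Representations of Alternating and Classical Groups

Let $\ell\ge9$. Let $L_0$ be $A_\ell$, $SO(\ell)$, $SU(\ell)$ or $Sp(\ell)$. Its *natural module* $E$ is $\mathbb R^\ell$, $\mathbb R^\ell$, $\mathbb C^\ell$ or $\mathbb H^\ell$, regarded as a real Euclidean space. For $B\subset[\ell]$, let $E_B$ be the corresponding coordinate subspace.

Let $\tilde L$ be the Schur cover of $L_0$ in the alternating case, and its simply connected cover otherwise. Every automorphism of $\tilde L$ is realized on $E$ by conjugation with an element of $O(E)$. In the alternating case this element can be taken to be a permutation matrix.

For $1\le r\le\ell/4$, say that a complex irreducible representation $U$ of $\tilde L$ has **order $r$** in the following cases.

- For $A_\ell$, it is the restriction of a Specht module $S^\lambda$ with $\lambda_1=\ell-r$.
- For the connected groups, its highest weight has integer coordinates with $\sum|\lambda_i|=r$. For $SU(\ell)$, this is required of some representative modulo constants.

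A representation of order $r$ occurs in $E_{\mathbb C}^{\otimes r}$. Every nontrivial constituent of $E_{\mathbb C}^{\otimes r}$ has order at most $r$ [8].

In the connected case, *no constituent of $E_{\mathbb C}^{\otimes r}$ has order $1$ when $r\le \ell/4$ is even*. Otherwise $E^{\otimes(r+1)}$ would contain a nonzero invariant. But in each coordinate summand of this tensor power, some index occurs an odd number of times and another does not occur. Changing the signs of these two coordinates is an element of $L_0$ that preserves all summands and acts as $-1$ on this one.

**Lemma A.1.** *For each integer $a$ there is $r_0$ such that, for large $\ell$, every nontrivial irreducible representation of $\tilde L$ of degree at most $\ell^a$ has order at most $r_0$.*

*Proof.* Faithful representations of the double cover of $A_\ell$ have degree exponential in $\ell$, by Schur's theorem. By [19], a Specht module of degree at most $2\ell^a$ has boundedly many boxes outside its first row or outside its first column. This proves the alternating case.

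In the connected case, the Weyl orbit of the highest weight has at most $\ell^a$ elements. Counting permutations and sign changes shows that the weight has at most $C_a$ nonzero coordinates, after subtracting a constant for $SU(\ell)$. In particular its coordinates are integers.

Let $M=|\lambda_i|$ be the largest modulus of a coordinate. All factors in Weyl's dimension formula are at least one. Keeping those for the roots $\pm(\epsilon_i-\epsilon_j)$ with $\lambda_j=0$ shows that the degree is at least $\prod_{C_a<j\le\ell/3}(1+M/j)$. If $M>a$, this is at least $c_a\ell^{a+1}$. Hence $M\le a$. ∎

**Lemma A.2.** *If $U$ has order $r$, there are $0\ne v\in U$ and $B\subset[\ell]$ with $|B|\le3r$ such that every equivariant map $U\to E_{\mathbb C}^{\otimes r}$ sends $v$ into $(E_B)_{\mathbb C}^{\otimes r}$.*

*Proof.* In the connected case, take a highest weight vector. The weights of $E_{\mathbb C}$ are the $\pm\epsilon_i$ and possibly $0$, and each nonzero weight space involves at most two coordinates. Since $\sum|\lambda_i|=r$, a sum of $r$ such weights that equals $\lambda$ uses only the weights $\operatorname{sign}(\lambda_i)\epsilon_i$ with $\lambda_i\ne0$. For $SU(\ell)$, equality modulo constants implies equality here, because $2r<\ell$.

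In the alternating case, take a polytabloid $e\in S^\lambda\subset E_{\mathbb C}^{\otimes r}$. It involves at most $2r$ letters and has a nonzero coefficient at a tuple $(i_1,\dots,i_r)$ of distinct letters. Using $2r$ further letters, form disjoint $3$-cycles $c_j=(i_j\,a_j\,b_j)$, and put $T=\prod_j(1-c_j)$. The vector $v=Te$ has a nonzero coefficient at $(a_1,\dots,a_r)$. The operator $T$ kills a basis tensor unless that tensor contains a letter from each cycle. So $T$ maps $E^{\otimes r}$ into $E_B^{\otimes r}$, where $B$ is the union of the supports of the cycles. Equivariant maps commute with $T$, which proves the claim. ∎

## Appendix B. Proofs of Theorems 4.4 and 4.5

### B.1 Constructing Ladders

**Lemma B.1.** *Let $G$ permute a finite family of simple $\ast$-algebras by conjugation. Let $\operatorname{rk}(x)$ be the largest length of the module $\mathcal Ax$, for $\mathcal A$ in the family. If a sum of vectors of rank at most $1$ has rank at least $m$, then $G$ has an $m$-ladder.*

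*In particular, a $G$-stable simple $\ast$-algebra of size $u$ and multiplicity $u'$ gives a $\min(u,u')$-ladder.*

*Proof.* In the matrix model of $\mathcal A$, the length of $\mathcal Ax$ is the matrix rank of $x$. Let $e_j^{\mathcal A}(x)$ be the $j$th elementary symmetric function of the eigenvalues of $xx^*$. By Newton's identities, this is a homogeneous polynomial of degree $2j$. It does not depend on the matrix model, because $xx^*$ is $u'\dim\mathbb F$ times the orthogonal projection of $x\otimes x\in\operatorname{End}V$ onto $\mathcal A$.

Thus $F_j=\sum_{\mathcal A}e_j^{\mathcal A}$ is invariant and nonnegative. Moreover, $F_j(x)>0$ exactly when $\operatorname{rk}(x)\ge j$.

Adjoining a vector of rank at most $1$ to a subspace raises its maximal rank by at most one. We therefore obtain subspaces $0=Y_0\subset Y_1\subset\dots\subset Y_m$ with maximal rank $j$ on $Y_j$. The polynomial $F_j$ vanishes identically on $Y_{j-1}$ but not on $Y_j$.

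By induction, $F_1,\dots,F_j$ are algebraically independent on $Y_j$. Indeed, a relation on $Y_j$ can be divided by the largest possible power of its last variable, since $F_j|_{Y_j}\neq0$. Restricting to $Y_{j-1}$ then gives a nontrivial relation among $F_1,\dots,F_{j-1}$. ∎

**Lemma B.2.** *Let $L\trianglelefteq G$ be a central quotient of a group $\tilde L$ from Appendix A.3. Let $Y$ be an orthogonal $G$-module such that $Y_{\mathbb C}$ has an $L$-constituent of order $r$. In the connected case, assume $r\ge2$. Then $G$ has an $\lfloor\ell/(3r)\rfloor$-ladder on $Y$.*

*Proof.* Let $\iota$ range over a Hilbert–Schmidt orthonormal basis of $\operatorname{Hom}_{\tilde L}(Y,E^{\otimes r})$. Regard $\iota(x)$ as a map $E^{\otimes(r-1)}\to E$, and put
$$\theta(x)=\sum_\iota\iota(x)\iota(x)^\top\in\operatorname{End}E.$$
In the alternating case, keep only the diagonal of this matrix.

Given $g\in G$, let $\gamma\in O(E)$ realize the induced automorphism of $\tilde L$. The map $\iota\mapsto(\gamma^{-1})^{\otimes r}\iota g$ is an isometry of the Hom space. Hence $\theta(gx)=\gamma\theta(x)\gamma^{-1}$, and $\operatorname{tr}\theta(x)^j$ is an invariant of degree $2j$.

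Take $v$ and $B$ from Lemma A.2. Its real or its imaginary part is a vector $y\in Y$ with $\theta(y)\ne0$ and $\iota(y)\in E_B^{\otimes r}$ for all $\iota$. Using even permutation matrices, translate $y$ to vectors $y_1,\dots,y_m$ with disjoint sets $B_i$, where $m=\lfloor\ell/(3r)\rfloor$.

For $i\ne i'$, the cross term $\iota(y_i)\iota(y_{i'})^\top$ vanishes if $r\ge2$, and has zero diagonal if $r=1$. The matrices $\theta(y_i)$ are conjugate, positive semidefinite and supported on disjoint blocks. Therefore
$$\operatorname{tr}\theta\Big(\sum_it_iy_i\Big)^j=\operatorname{tr}\theta(y)^j\cdot\sum_it_i^{2j}.$$
The constants $\operatorname{tr}\theta(y)^j$ are positive, and these power sums are algebraically independent for $j\le m$. ∎

### B.2 Counting by Interpolation

**Lemma B.3.** *Let $L\trianglelefteq G\le O(V)$, and suppose the span of $L$ contains $u$ nonzero pairwise orthogonal projections. Let $b\ge1$. Put $\beta=|\operatorname{Aut}L|$ if $L$ is finite. Put $\beta=6(4bD)^{\dim L}$ if $L$ is compact and connected with simple Lie algebra. Then*
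$$I_{4b}(G)\ge\binom{u+b}{b}\Big/\beta.$$

*Proof.* Call the projections $e_i$, and put $Q(x)=(\langle x,e_ix\rangle)_{i\le u}$. This map is onto the nonnegative orthant. For fixed $x$, the value $Q(gx)$ depends only on the automorphism of $L$ induced by $g$.

We claim that vanishing of $P\circ Q$ on one orbit imposes at most $\beta$ linear conditions on a polynomial $P$ of degree at most $b$. This is immediate for finite $L$.

For connected $L$, there are at most six outer automorphisms, so it suffices to consider six $L$-orbits. Choose a basis $X_j$ of the Lie algebra consisting of conjugates of $i$ times a coroot. By $\mathfrak{sl}_2$-theory, their eigenvalues lie in $i\mathbb Z$ and have modulus below $D$. Hence $P(Q(\prod_je^{t_jX_j}x))$ is a trigonometric polynomial with at most $4bD$ frequencies in each variable. If it vanishes identically, then $P\circ Q$ vanishes on $Lx$ by analyticity. This proves the claim.

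Choose $I_{4b}(G)$ points whose values determine every invariant of degree at most $4b$. If the stated inequality fails, there is $P\ne0$ such that $P\circ Q$ vanishes on all their orbits. Then $\int_GP(Q(gx))^2\,dg$ is a nonzero invariant of degree at most $4b$ that vanishes at these points. This is a contradiction. ∎

For the second counting lemma, let $L\trianglelefteq G\le O(V)$ be finite and nontrivial, and let $H\le L$. Write $\tau=\operatorname{tr}/D$. Let $\Phi$ be the set of embeddings $H\to L$ given by conjugation in $G$. Let $\Theta$ be the number of distinct functions
$$(h,h')\mapsto\tau(h\,\phi(h'))\quad\text{on }H\times H,\qquad\phi\in\Phi.$$

**Lemma B.4.** *Suppose $\mathbb R[H]$ contains pairwise orthogonal self-adjoint idempotents $e_1,\dots,e_w$ with $\tau(e_i)=\delta>0$. Suppose that $D$ exceeds an absolute constant and that*
$$b^2w^3|H|^{3/2}\delta^{-1}\sqrt{\log|L|}\le D^{1/5}.\tag{2}$$
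*Then, for every $j\ge1$,*
$$I_{4bj}(G)\ge\min\Big\{\binom{w+b}{b}\Big/\Theta,\ \ D^{j/2}/|\Phi|\Big\}.$$

*Proof.* On the unit sphere, $z\mapsto\langle z,gz\rangle$ is $2$-Lipschitz with mean $\tau(g)$. Concentration of measure and a union bound give a unit vector $z$ such that
$$|\langle z,gz\rangle-\tau(g)|\le\eta:=C\sqrt{\log|L|/D}\qquad\text{for all }g\in L.$$

For $t\in[0,1]^w$, put $T_t=\sum_i\sqrt{t_i/\delta}\,e_i$ and $x_t=T_tz$. Define
$$Q_\phi(x)=\big(\langle x,\phi(e_i)x\rangle\big)_{i\le w},\qquad \bar Q_\phi(t)=\big(\tau(T_t^2\phi(e_i))\big)_{i\le w}.$$
Since $0\preceq T_t^2\preceq\delta^{-1}\mathrm{Id}$, each $\bar Q_\phi$ maps the cube $[0,1]^w$ to itself. There are at most $\Theta$ distinct such maps. The one corresponding to the inclusion of $H$ is the identity.

The coefficients of $e_i$ have $\ell^2$-norm at most $1$, hence $\ell^1$-norm at most $\sqrt{|H|}$. Expanding $T_t\phi(e_i)T_t$ in elements of $L$ gives
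$$\|Q_\phi(x_t)-\bar Q_\phi(t)\|_\infty\le\varepsilon:=w^2|H|^{3/2}\eta/\delta.$$

Let $P$ have degree at most $b$ and maximum modulus $1$ on the cube. Markov's inequality gives $|\partial^\alpha P|\le(2b^2)^{|\alpha|}$ there. By Taylor's formula and (2),
$$|P(Q_\phi(x_t))-P(\bar Q_\phi(t))|\le e^{2b^2w\varepsilon}-1\le\tfrac12D^{-1/4}.\tag{3}$$

Write $I=I_{4bj}(G)$. There are at most $I$ parameters $t^{(i)}$ such that every invariant $F$ of degree at most $4bj$ satisfies
$$\max_t|F(x_t)|\le I\max_i|F(x_{t^{(i)}})|.\tag{4}$$
To find them, take a basis of the functions $t\mapsto F(x_t)$ and maximize the modulus of its evaluation determinant. By Cramer's rule, the resulting Lagrange basis is bounded by $1$.

Suppose $I\Theta<\binom{w+b}{b}$. Then some $P$, normalized as above, vanishes at all points $\bar Q_\phi(t^{(i)})$. Consider the invariant
$$F(x)=\sum_{\phi\in\Phi}P(Q_\phi(x))^{2j},$$
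which has degree at most $4bj$. By (3), we have $F(x_{t^{(i)}})\le|\Phi|\,4^{-j}D^{-j/2}$. At a point $t$ with $|P(t)|=1$, the inclusion term gives $F(x_t)\ge4^{-j}$. Now (4) yields $I\ge D^{j/2}/|\Phi|$. ∎

### B.3 Passing to Symmetric Operators

**Lemma B.5.** *Let $G$ be irreducible on $V$. Let $W$ be a $G$-stable space of symmetric operators with $(\dim W)^2\le D$, and let $\pi_W$ be the orthogonal projection onto it. Then composition with $x\mapsto\pi_W(xx^\top)$ embeds the invariant ring of $W$ into that of $V$, doubling degrees.*

*Proof.* Put $w=\dim W$ and take $0\ne T\in W$. The span of the conjugates of $T$ is spanned by at most $w$ of them. Their ranges sum to $V$ by irreducibility, so $\operatorname{rank}T\ge D/w\ge w$.

The union of the kernels of all unit vectors $T\in W$ is therefore a semialgebraic set of dimension at most $(w-1)+(D-w)<D$. At a point $x$ outside this set, the map $T\mapsto2Tx$ is injective. It is the adjoint of the differential of the quadratic map. So the image of the quadratic map has interior, and composition with it is injective. ∎

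**Lemma B.6.** *Let $\mathcal X\subset\operatorname{End}V$ be a subspace containing the identity and closed under transposition. Let $\mathcal X^a$ be the span of products of $a$ elements of $\mathcal X$, and let $W_a$ be its subspace of symmetric operators. If $a\ge1$ and $W_{a+2}=W_{a-1}$, then $\mathcal X^{a+1}$ is the whole algebra generated by $\mathcal X$.*

*Proof.* Transposition induces an anti-involution $*$ on the graded algebra with pieces $\mathrm{gr}_i=\mathcal X^i/\mathcal X^{i-1}$. By hypothesis, it acts as $-1$ in degrees $a$, $a+1$ and $a+2$.

For $x\in\mathrm{gr}_1$ and $v$ of degree $a$ or $a+1$, this gives
$$xv=-(xv)^*=vx^*.\tag{5}$$
For $x,y\in\mathrm{gr}_1$ and $v\in\mathrm{gr}_a$, it follows that $xyv=vx^*y^*=-(yxv)^*=yxv$.

So in a product of $a+2$ elements of degree one, the first two factors may be exchanged. By (5), we can rotate any adjacent pair to the front, exchange it, and rotate back. The product is therefore symmetric in its factors. Applying (5) again, any factor may be replaced by its adjoint.

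The product thus equals its adjoint. It also equals the negative of its adjoint, so it is zero. Hence $\mathcal X^{a+2}=\mathcal X^{a+1}$. ∎

### B.4 Primitive Groups

Fix an integer $R$ with $\sum_{j\le R}1/(540j)\ge4$, and put $A_0=36R$. From now on, $k$ exceeds a sufficiently large absolute constant.

**Proposition B.7.** *Let $G$ be primitive and not $k$-rich, with $D\ge k^{A_0}$. Then its Lie algebra is a sum of ideals $\mathfrak l\oplus\mathfrak c$ with $\dim\mathfrak c\le4k^2$. The ideal $\mathfrak l$ is $\mathfrak{so}(\ell)$, $\mathfrak{su}(\ell)$ or $\mathfrak{sp}(\ell)$ with $\ell\ge k^2$, and it acts on $V$ as fewer than $k$ copies of its natural module.*

*Proof.* **Step 1: a subgroup that acts almost irreducibly.** By Lemma B.1, every $G$-stable $\ast$-algebra has size or multiplicity below $k$. Choose one, $\mathcal A$, of maximal dimension among those of size below $k$. Let $\mathcal B=\mathcal A'$, and let $Z=\mathcal A\cap\mathcal B$ be their common center. It is $\mathbb R$ or $\mathbb C$.

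Let $\mathcal C\subset\mathcal B$ be any $G$-stable $\ast$-algebra not contained in $Z$. Then $\mathcal{AC}$ strictly contains $\mathcal A$, so its multiplicity is below $k$. By (1), we get $\dim\mathcal C\ge D^2/(16k^4)$. Therefore
$$\operatorname{size}(\mathcal C)\ge D/(8k^2)\ge\sqrt D,\qquad \dim\mathcal C\ge D.\tag{6}$$

Let $\bar G$ be the image of $G$ in $\operatorname{Aut}\mathcal B$. Its subgroup $\bar G_1$ fixing $Z$ has index at most two. This subgroup is nontrivial. Otherwise $G$ would span a space of dimension at most $2\dim\mathcal A\le8k^2$, contradicting irreducibility.

Choose a minimal nontrivial closed normal subgroup $\bar L$ of $\bar G$ inside $\bar G_1$. It has no proper nontrivial closed characteristic subgroup. So it is either an elementary abelian $q$-group, or a product of centerless nonabelian simple groups, finite or connected, that $G$ permutes transitively. Let $\hat L$ be its preimage in $\mathcal B\cap O(V)$.

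Suppose $\bar L$ is abelian. The group $\hat L$ is nonabelian, by (6) applied to its span. Minimality then makes the commutator pairing nondegenerate, so $\bar L\cong\mathbb F_q^{2\ell}$. Put $L=\{g\in\hat L:g^{q^2}=1\}$. This is a subgroup, because commutators are central of order dividing $q$. It maps onto $\bar L$: if $Z=\mathbb C$ we can rescale, and if $Z=\mathbb R$ then $q=2$ and $L=\hat L$. Its center is cyclic of order at most $q^2$. We call this the *Heisenberg case*.

Otherwise, put $L=[\hat L,\hat L]$. It is a central product $L_1\cdots L_t$, with each $L_i$ finite quasisimple or connected with simple Lie algebra.

In all cases $G$ normalizes $L$, and the span $\mathcal C$ of $L$ satisfies (6). The group $GL$ is primitive and not $k$-rich. We apply the preceding lemmas to $GL$.

**Step 2: there is only one factor.** Suppose $t\ge2$. Since $\mathcal C$ is simple, the constituents of $V_{\mathbb C}$ are one module $U_1\otimes\dots\otimes U_t$ and its conjugate. By transitivity, the $U_i$ have a common degree $w$ and a common type: real, complex or quaternionic.

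Choose an odd integer $j\in[t/5,t/2]$. For $J\subset[t]$ of size $j$, let $\mathcal A_J$ be the span of $L_J=\prod_{i\in J}L_i$. These algebras are simple, because $V$ is isotypic under $L_J$, and $G$ permutes them.

In the real type, let $M$ be the real tensor product of the real forms of the $U_i$. Otherwise, let $M=\bigotimes_iU_i$, regarded as a real module. A nonzero pure tensor of $M$ generates an irreducible real $L_J$-module. This is clear in the real type. In the other two types it holds because a tensor product of an odd number of factors keeps the type.

Take a nonzero equivariant map $\psi:M\to V$. Every vector of $\psi(M)$ is then a sum of vectors of rank at most $1$, in the sense of Lemma B.1. We have $\dim\psi(M)\ge w^t$. The algebra $\mathcal A_J$ has size at least $w^j/2$, and its irreducible module has dimension at most $2w^j$. So $\psi(M)$ contains a vector of rank at least
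$$\tfrac12\min(w^j,w^{t-j})\ge\tfrac12w^{t/5}\ge k.$$
The last inequality uses $2w^{2t}\ge\dim\mathcal C\ge D$. Lemma B.1 now gives a $k$-ladder, a contradiction.

**Step 3: the group $L$ is large.** Apply Lemma B.3 with $b=\lfloor k/4\rfloor$ and $u=\operatorname{size}(\mathcal C)$. By (6),
$$\binom{u+b}{b}\ge(u/b)^b\ge D^{k/20}.$$
Since the group is not $k$-rich, we must have $\beta>D^{k/40}$. This has the following consequences.

- The finitely many exceptional simple groups are excluded.
- If $L$ is connected, then $\beta\le D^{3\dim L}$, so $\dim L>k/120$. Thus $L$ is classical, and its parameter in Appendix A.3 satisfies $\ell\ge\sqrt k/20$.
- If $L/Z(L)=A_\ell$, then $\beta\le\ell^\ell$. Again $\ell\ge\sqrt k/20$.
- In the Lie type and Heisenberg cases, $|L|$ and $\beta$ are at most $q^{C\ell^2}$, and $D\ge q^{c\ell}$. Hence $\ell\ge ck$.

For Lie type, the bounds in the last item are (F1). A Heisenberg group has $2\ell+1$ generators and order at most $q^{2\ell+2}$, and its constituents on $V_{\mathbb C}$ have degree $q^\ell$.

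**Step 4: the Lie type and Heisenberg cases do not occur.** Put $a=\lceil k^{1/4}\rceil$. We construct data for Lemma B.4 satisfying
$$|H|,\Theta\le q^{Ca^2},\qquad|\Phi|\le q^{Ca\ell},\qquad q^{ca}\le w\le|H|,\qquad\delta\ge\frac1{|H|\log_2|L|}.\tag{7}$$

*Heisenberg case.* Let $H$ be the preimage in $L$ of a nondegenerate subspace of dimension $2a$. It has $2a+1$ generators, which gives the bound on $|\Phi|$.

Each noncentral element of $L$ is conjugate to its multiples by all $q$th roots of unity in $Z$, so it has trace zero. Thus $\tau(h\phi(h'))=0$ unless $\phi(h')\in H$. This function is therefore determined by the subgroup $\phi^{-1}(H)$ and the restriction of $\phi$ to it. Subgroups of $H$ have at most $2a+2$ generators, so $\Theta\le|H|^{4a+4}$.

Some minimal self-adjoint idempotent of $\mathbb R[H]$ has $\tau\ge1/|H|$. Its simple block has size at least $q^a/2$. Take for $e_1,\dots,e_w$ a complete orthogonal set of minimal self-adjoint idempotents in that block. They have equal traces.

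*Lie type.* Use the notation of (F2). Embed $SL_a(q)$ in $\Omega$, acting on a subspace of dimension $a$ or on a dual pair of totally singular subspaces, and trivially on a complement. Let $H$ be the derived subgroup of the corresponding preimage in $L$. It is quasisimple, has order at most $q^{Ca^2}$, and has two generators $h_1,h_2$ [21].

Let $X\subset L$ consist of the elements represented, modulo centers, by some $g\in\Omega$ with $\operatorname{rank}(g-1)\le2a$. This set contains $H$ and is stable under $\operatorname{Aut}L$, by (F2). Each such $g$ is specified by $2a$ vectors and $2a$ covectors. Hence $|\Phi|\le|X|^2\le q^{Ca\ell}$.

The function $\tau(h\phi(h'))$ is determined by the orbit of $(h_1,h_2,\phi(h_1),\phi(h_2))\in X^4$ under conjugation by $L$. By Witt's theorem, the $\Gamma$-orbit of a tuple of $8a$ vectors and $8a$ covectors is determined by their linear relations and by the values of the forms and pairings on them. There are at most $q^{Ca^2}$ possibilities. Passing from $\Gamma$ to $\Omega$ and then to $L$ costs a factor of at most $|\Gamma:\Omega|\,|Z(L)|^4\le q^C$. This gives the bound on $\Theta$.

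The group $L$ is generated by at most $\log_2|L|$ conjugates of $H$, and it fixes no nonzero vector. So the fixed space of $H$ has codimension at least $D/\log_2|L|$. Some minimal self-adjoint idempotent in a nontrivial block of $\mathbb R[H]$ therefore has $\tau\ge1/(|H|\log_2|L|)$. That block has size at least $q^{ca}$, by (F1). Choosing the $e_i$ as before completes the proof of (7).

*Conclusion in both cases.* Put $b=\lfloor k^{2/3}/2\rfloor$ and $j=\lfloor k^{1/3}/2\rfloor$, so that $4bj\le k$. We have
$$k\le C\ell\le C\log D,\qquad\log|L|\le C\log^2D,\qquad|H|\le D^{Ca^2/\ell}.$$
As $k\to\infty$, we have $a^2/\ell\to0$, so the left side of (2) is $D^{o(1)}$, uniformly in the group. Lemma B.4 applies. Its two lower bounds satisfy
$$\binom{w+b}{b}\Big/\Theta\ge(q^{ca}/b)^b\,q^{-Ca^2}\ge e^{ck^{11/12}},\qquad D^{j/2}/|\Phi|\ge D^{j/2-Ca}\ge D\ge e^{ck}.$$
Both exceed $e^{2\sqrt k}$, a contradiction.

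**Step 5: the representation is small.** Now $L$ is alternating or connected classical, with $\ell\ge\sqrt k/20$. Suppose that $D\ge\ell^{18R}$.

In the connected case, let $\mathcal X$ be spanned by the identity and the Lie algebra of $L$. In the alternating case, let it be spanned by the identity and the unique lifts of order three of the $3$-cycles. This space is $GL$-stable, is closed under transposition, generates $\mathcal C$, and has dimension at most $\ell^3$. Thus
$$\dim\mathcal X^{3R}\le\ell^{9R}\le\sqrt D<\dim\mathcal C.$$
By Lemma B.6, the orthogonal complement $Y_j$ of $W_{3j-3}$ in $W_{3j}$ is nonzero for $1\le j\le R$.

The $L$-fixed symmetric elements of $\mathcal C$ are the real scalars, which lie in $W_0$. So $Y_j$ has no trivial $L$-constituent. The constituents of $\mathcal X$ occur in $\mathbb R\oplus E^{\otimes3}$ in the alternating case, and in $\mathbb R\oplus E^{\otimes2}$ in the connected case. By Appendix A.3, the constituents of $Y_j$ have order at most $9j$, and at least $2$ in the connected case.

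Lemma B.2 therefore gives an $m_j$-ladder on $Y_j$, where $m_j=\lfloor\sqrt k/(540j)\rfloor$. Ladders on different summands are jointly algebraically independent. By Lemma B.5 with $W=W_{3R}$, they give
$$\sum_{j\le R}m_j\ge4\sqrt k-R\ge3\sqrt k$$
algebraically independent invariants on $V$. The sum of their degrees is $\sum_j2m_j(m_j+1)\le k$. Their squarefree products show that $I_k\ge2^{3\sqrt k}\ge e^{2\sqrt k}$, a contradiction.

**Step 6: the remaining case.** We have $k^{36R}\le D<\ell^{18R}$, so $\ell\ge k^2$. By Lemma A.1, the constituents of $V_{\mathbb C}$ have order $r$ bounded by an absolute constant. Lemma B.2 gives a $k$-ladder unless $L$ is connected and $r=1$.

So $V$ is a sum of natural modules. There are fewer than $k$ of them, because $\mathcal C$ has size at least $k$. In particular $\dim\mathcal C'\le4k^2$.

It remains to show that the Lie algebra $\mathfrak l$ of $L$ lies in the Lie algebra $\mathfrak g$ of $G$. Since $\bar L\le\bar G$, there is a linear map $X\mapsto Y(X)$ from $\mathfrak l$ to $\mathfrak g$ with $Y(X)-X\in\mathcal A$. As $\dim\mathfrak l>\dim\mathcal A$, the intersection $\mathfrak l\cap\mathfrak g$ is nonzero. It is an ideal of $\mathfrak l$, because $[X,\cdot]=[Y(X),\cdot]$ on $\mathfrak l$. Hence $\mathfrak l\subset\mathfrak g$. The complementary ideal commutes with $\mathfrak l$, so it lies in $\mathcal C'$. ∎

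### B.5 General Groups

*Proof of Theorem 4.5.* Suppose $G$ is not $k$-rich. Choose an orthogonal decomposition $V=V_1\oplus\dots\oplus V_t$ into nonzero blocks permuted by $G$, with $t$ maximal. The invariants $\sum_i\|x_i\|^{2j}$ for $j\le t$ form a ladder, so $t<k$.

The stabilizer $G_i$ of $V_i$ acts primitively on $V_i$. Otherwise we could transport a decomposition of $V_i$ along its orbit and increase $t$.

Let $\pi_i$ be the projection onto $V_i$. A homogeneous $G_i$-invariant $f$ of positive degree on $V_i$ is the restriction of the $G$-invariant
$$\sum_{G_ig\in G_i\backslash G}f(\pi_igx).$$
Hence the action of $G_i$ on $V_i$ is not $k$-rich. Put $T=k^{A_0}$. Each block either has dimension below $T$ or is described by Proposition B.7.

Call a simple ideal of $\mathfrak g$ *large* if its dimension is at least $T^2$. A large ideal acts trivially on every block of dimension below $T$. On any other block, its image is zero or the ideal $\mathfrak l$ of Proposition B.7. Distinct ideals commute, so at most one large ideal acts nontrivially on a given block.

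If no large ideal acts on a block of dimension at least $T$, then $\dim\mathfrak l<T^2$. So $\ell\le2T$, and the block has dimension at most $8kT$. Consequently
$$V=V_0\oplus\bigoplus_\alpha E_\alpha^{\oplus r_\alpha},\qquad\dim V_0\le8k^2T,\qquad\sum_\alpha r_\alpha<k^2.$$
Here the classical group belonging to the $\alpha$th large ideal acts naturally on $E_\alpha$ and trivially on the other summands.

Since $r_\alpha<\ell_\alpha$, the orbit of an $r_\alpha$-tuple of vectors under this group is determined by its Gram matrix. Therefore
$$d(G)<\dim(V/G)\le8k^2T+4k^4\le k^{A_0+3}.$$
The theorem follows with $A=A_0+3$. ∎

*Proof of Theorem 4.4.* Let $h_j$ be the dimension of the space of homogeneous invariants of degree $j$. Multiplication by $\|x\|^2$ shows that $h_j\le h_{j+2}$ and that $N_k(G)=h_k+h_{k-1}$.

If $G$ has a $k$-ladder, its monomials give $h_{2j}\ge p(j)$ for $j\le k$, and the bound follows. Otherwise, for large $k$,
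$$N_k(G)\ge\frac{I_k(G)}{k+1}\ge\frac{e^{2\sqrt k}}{k+1}\ge e^{\pi\sqrt{k/3}}\ge p(\lfloor k/2\rfloor).$$
The invariant ring of $B_D$ is freely generated by $\sum_ix_i^{2j}$ for $j\le D$, which gives equality. ∎

## Appendix C. Proofs of Theorem 4.1 and Corollaries 4.2 and 4.6

**Lemma C.1.** *For every $G$ and every $k\ge1$, with $N=N_k(G)$,*
$$\lambda_k^{-s}(1-n/N)\le\mathcal R_n(G)\le\lambda_{k+1}^{-s}+(1+\sigma^2)N/n.$$

*Proof.* Draw $f$ uniformly from the $L^2$-sphere of radius $\lambda_k^{-s/2}$ in $\mathcal P_k(G)$. Then $f\in\mathcal F^s_G$. Given the sample points, let $f^\perp$ be the projection of $f$ onto the subspace vanishing at all of them. This subspace has dimension at least $N-n$. Reversing the sign of $f^\perp$ changes neither the prior nor the data. So every estimator has average risk at least $\mathbb E\|f^\perp\|^2\ge\lambda_k^{-s}(1-n/N)$.

For the upper bound, let $K$ be the reproducing kernel of $\mathcal P_k(G)\subset L^2(\mu)$. Sample from $d\nu=N^{-1}K(x,x)\,d\mu$, and put
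$$\hat f=\frac Nn\sum_{i\le n}y_i\,\frac{K(x_i,\cdot)}{K(x_i,x_i)}.$$
Its mean is the projection of $f$ onto $\mathcal P_k(G)$, so its squared bias is at most $\lambda_{k+1}^{-s}$. Its variance is at most
$$\frac{N^2}{n}\,\mathbb E_\nu\frac{f(x)^2+\sigma^2}{K(x,x)}\le\frac{(1+\sigma^2)N}{n}.\qquad∎$$

*Proof of Theorem 4.1.* By [12], $\log p(\lfloor k/2\rfloor)\sim\pi\sqrt{k/3}$. Fix $\varepsilon\in(0,1)$ and put $k_\pm=\lfloor(1\pm\varepsilon)3\log^2n/\pi^2\rfloor$. Then $k_\pm^A\le d\le D-1$, so Theorem 4.4 applies and $\lambda_{k_\pm}\sim k_\pm$.

We obtain $n/N_{k_+}(G)\to0$, uniformly in $G$. Also, $N_{k_-}(B_{d+1})/n$ decays like a power of $n$. Apply the two bounds of Lemma C.1 at $k_+$ and $k_-$ respectively, and let $\varepsilon\to0$. ∎

*Proof of Corollary 4.2.* The second statement follows from Theorem 4.1.

For the first, take $x$ on a principal orbit. The subspace $(\mathfrak gx)^\perp$ has dimension $d(G)+1$. It meets every orbit, at a point maximizing the inner product with $x$. Restriction to this subspace is therefore injective on invariants, and $N_k(G)\le2(k+1)^{d_0}$. Use Lemma C.1 with $k=\lceil n^{1/(s+d_0)}\rceil$. ∎

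*Proof of Corollary 4.6.* A nonzero element of $\mathcal P_k(G)$ is almost surely nonzero at a uniform point. So each sample lowers the dimension of the subspace vanishing on all samples by exactly one, until that dimension is zero. The required number of samples is thus $N_k(G)$, and Theorem 4.4 applies. ∎

## Appendix D. Proof of Theorem 4.3

Put $k=\lfloor\log^2n\rfloor$ and $N=N_k(G)$. By Theorem 4.4, we have $N\ge100n/\sigma^2$ for large $n$.

**Orthogonal sign functions.** There are orthonormal functions $h_i=\operatorname{sign}P_i$ for $i\le N$, with $0\ne P_i\in\mathcal P_k(G)$. Indeed, suppose $h_1,\dots,h_{i-1}$ are given. The map $P\mapsto(\langle\operatorname{sign}P,h_j\rangle)_{j<i}$ is odd and continuous on the unit sphere of $\mathcal P_k(G)$. It has a zero by the Borsuk–Ulam theorem.

**Stability under smoothing.** Let $(x,x')$ be a stationary pair for the heat semigroup $e^{t\Delta}$, and let $\vartheta$ be the angle between them. Since $\lambda_1=1$, we have $\mathbb E\cos\vartheta=e^{-t}$. The inequality $1-\cos\vartheta\ge2\vartheta^2/\pi^2$ then gives $\mathbb E\vartheta\le\pi\sqrt{t/2}$.

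Given $\vartheta$, the pair bounds a uniformly placed arc on a uniform great circle. Almost surely $P_i$ has at most $2k$ zeros on that circle. So $h_i(x)\ne h_i(x')$ with conditional probability at most $k\vartheta/\pi$. With $t=1/(8k^2)$, this gives
$$\langle h_i,e^{t\Delta}h_i\rangle\ge1/2.$$

**The prior.** Let $\xi_i$ be independent standard Gaussians, and put
$$g=N^{-1/2}\sum_i\xi_ih_i,\qquad f=e^{t\Delta}\operatorname{sign}g.$$
The function $f$ is invariant and $|f|\le1$. The spectral theorem bounds its Sobolev norm by $C_sk^s$. The reverse Poincaré inequality under nonnegative Ricci curvature [2, Section 4.7] gives $|\nabla f|\le(2t)^{-1/2}=2k$.

Thus $\alpha f$ lies in $\mathcal F_G^{s,\infty}$ for $\alpha=c_sk^{-s}\le1$, and in $\mathcal F_G^{\rm Lip}$ for $\alpha=1/(2k)$. Since $g(x)$ is a standard Gaussian for almost every $x$,
$$\mathbb E\langle f,g\rangle=\sqrt{2/\pi}\;\mathbb E\langle g,e^{t\Delta}g\rangle\ge0.39.$$

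**The lower bound.** Given an estimator $\hat f$ of $\alpha f$, let $v$ be the projection of $\hat f/\alpha$ onto the unit ball of $L^2(\mu)$. Since $|\alpha f|\le1$, the mutual information between $\xi$ and the data is at most $\mathcal I=n/(2\sigma^2)$.

For a fixed $v$ in the unit ball, $\langle v,g\rangle$ is a centered Gaussian of variance at most $1/N$. The Donsker–Varadhan inequality, in the form of [24, Lemma 1], therefore gives
$$\mathbb E\langle v,g\rangle\le\sqrt{2\mathcal I/N}\le0.1.$$
Since $\mathbb E\|g\|^2=1$, the Cauchy–Schwarz inequality yields
$$\mathbb E\|\hat f-\alpha f\|^2\ge\alpha^2\,\mathbb E\|v-f\|^2\ge0.29^2\,\alpha^2.$$
This proves both lower bounds.

**The upper bound.** For $G=B_D$ and uniform samples, take $k=\lfloor\frac14\log^2n\rfloor$ and $\hat f=n^{-1}\sum_iy_iK(x_i,\cdot)$. As $|f|\le1$, the variance is at most $(1+\sigma^2)p(\lfloor k/2\rfloor)/n$, which decays like a power of $n$. The squared bias is at most $k^{-s}$ for Sobolev targets. For Lipschitz targets it is at most $k^{-1}$, because $\int|\nabla f|^2\,d\mu\le1$. ∎
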